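# A Sharp Window-Length Threshold for Local Optimality in ℓ∞ Blind Separation of Ideally Whitened Multilevel Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**—Erdogan's criterion separates bounded sources by minimizing the output peak over unitary matrices. Its guarantee concerns the ensemble peak, while the algorithm sees only $\Omega$ samples. We determine how short this window can be, if separators are to remain local minimizers, as the number $p$ of sources grows. The mixtures are noiseless and ideally whitened. The symbols (in the complex case, their real and imaginary parts) are i.i.d. and symmetric on a fixed finite alphabet without zero, and reach the peak magnitude with probability $q\le 1/2$. There is an explicit threshold $\alpha^*$ for $\Omega/p$. Below it, with probability tending to one, no separator is even a local minimizer. Above it, with probability tending to one, every separator is a sharp local minimizer, provided that complex peaks are measured on both real and imaginary parts. For 16-, 64- and 256-QAM, $\alpha^*\approx1.225$, $3.144$ and $7.097$, whereas the classical count for random half-spaces predicts 2, 4 and 8. Global optimality above the threshold is not claimed.

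**Index Terms**—Blind source separation, infinity norm, phase transition, QAM, sample complexity, subgradient.

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $\mathbb F,\ r$ | $\mathbb R$ with $r=1$, or $\mathbb C$ with $r=2$; $j=\sqrt{-1}$. |
| Rails | The $r$ real components of a scalar or array. |
| Coordinates | The real entries of all rails of an array. |
| $\lVert\cdot\rVert_1,\lVert\cdot\rVert_2,\lVert\cdot\rVert_\infty,\lVert\cdot\rVert_F,\langle\cdot,\cdot\rangle$ | Norms and inner product of the coordinates. |
| $\circ,\ (\cdot)_+$ | Coordinatewise product and positive part. |
| $\lVert A\rVert,\ A_i$ | Spectral norm and $i$th row of $A$. |
| Skew | $K^H=-K$. |
| w.h.p. | With probability tending to one as $p\to\infty$. |
| $c,\ C$ | Positive constants independent of $p$, which may change between lines. |

## I. INTRODUCTION

Blind source separation recovers signals from unknown linear mixtures. In digital communications the channel may change quickly, so the number of samples a method needs is a central measure of its usefulness.

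Erdogan [1] proved that, for suitably bounded sources, the unitary matrices minimizing the ensemble peak of the whitened mixture are exactly the separators. His algorithm minimizes the peak over a finite window ([1, Problem 2]), which is assumed to represent the ensemble. In this paper we ask how far that assumption can be weakened.

The closest earlier work is of three kinds.

1) *Range criteria:* The minimizers and stationary points of related costs are studied in [2], [3]. A determinant criterion with peak constraints is studied in [4].

2) *Statistical limits:* Estimation rates and orders of sample complexity are known for finite-alphabet mixtures [5] and for independent component analysis [6].

3) *Random half-spaces:* Consider $n$ half-spaces through the origin of $\mathbb R^D$ with independent symmetric normals in general position. Their intersection becomes trivial at $n\approx2D$ [7], [8]. This underlies recovery thresholds for bounded signals when the channel is known [9].

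To our knowledge, none of these gives the critical window length for [1]. The third suggests a value. At a separator, about $rqp\Omega$ output coordinates attain the peak, and the unitary group has dimension about $rp^2/2$. One would therefore expect a transition at $\Omega=p/q$.

We show that this value is wrong and find the correct one. Two facts are responsible.

1) A unitary matrix preserves the energy of each sample. Energy removed from the peaks must go to the inner levels of the alphabet.

2) Once this is accounted for, projection onto the space of infinitesimal output changes acts asymptotically as a scalar plus Gaussian noise.

The dimension, the number of inequalities and the number of independent random variables are all of order $p^2$, so the normals are strongly dependent. We first locate the threshold for approximate feasibility, as was done for ellipsoid fitting in [10]. This step uses graph expansions [11]–[13] and an iteration in the style of [14], [15]. We then remove the approximation on both sides. On one side we repair violations with reserved variables, an idea from [16], using a barrier inspired by [17].

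Section II gives the setup and Section III the threshold. Section IV treats the adaptive algorithm, Section V gives examples, and Section VI concludes. The main proofs are in the appendices.

## II. NOTATION AND PRELIMINARIES

### A. Blind Source Separation Setup

We assume the following throughout.

1) The real random variable $t$ is symmetric, has unit variance and takes finitely many values, none of them zero. With $M=\max|t|$,
$$q=\Pr(|t|=M)\le 1/2 .$$

2) The coordinates of the source matrix $S\in\mathbb F^{p\times\Omega}$ are independent copies of $t$. The law of $t$ is fixed, and $\Omega/p\to\alpha\in(0,\infty)$.

3) There is no noise and whitening is ideal, as in the setup of [1]. Thus the data matrix is $QS$ with $Q$ unitary (orthogonal if $\mathbb F=\mathbb R$).

For a unitary $\Theta$, the overall map is $G=\Theta^TQ$ and the cost is
$$f(G)=\|GS\|_\infty. \tag{1}$$
For real sources this is Problem 2 of [1]. For complex sources it is that problem with $jx(k)$ added to the window alongside each sample $x(k)$, which needs no extra observations.

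A *separator* is a permutation matrix whose rows are multiplied by signs, or by powers of $j$ if $\mathbb F=\mathbb C$. Left multiplication by a separator preserves $f$, so it suffices to study $G=I$.

Let $\sigma(t)=\operatorname{sign}(t)$ if $|t|=M$, and $\sigma(t)=0$ otherwise. Applying $\sigma$ to the coordinates of $S$ gives an array $\Sigma$. We call its nonzero positions the *peaks*.

### B. Random Matrix Estimates

We use the following standard results [19].

- *Sudakov's inequality:* A set of Gaussian width $w$ contains an $\epsilon$-net of size at most $\exp(Cw^2/\epsilon^2)$.
- *Hanson–Wright inequality:* Let $s$ be a column of $S$. Its projection onto a fixed subspace of real dimension $m$ has squared norm at least $m/2$, except with probability $2e^{-cm}$.
- *Contraction principle:* For independent signs $\varepsilon_e$ and any norm, $\mathbb E\|\sum a_e\varepsilon_ez_e\|\ge\min_e|a_e|\,\mathbb E\|\sum\varepsilon_ez_e\|$.

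**Lemma 1:** Fix $\gamma\in(0,1)$. Let $A\in\mathbb F^{m\times n}$ have independent coordinates distributed as $t$, where $\gamma p\le m\le p/\gamma$ and $n\le p/\gamma$. Fix a set $P$ of at most $(1-\gamma)rm$ coordinates of $\mathbb F^n$. For large $p$, with probability at least $1-e^{-cp}$:

(i) $\|A\|\le C\sqrt p$;

(ii) $\|Aw\|_1\ge cp\|w\|_2-C\sqrt p\,\|w\|_1$ for all $w$;

(iii) $\|Aw\|_1\ge cp\|w\|_2$ for all $w$ supported on $P$.

The proof is in Appendix III. By duality, (iii) implies that every $b\in\mathbb R^P$ admits an $x\in\mathbb F^m$ with
$$x^HA/\sqrt p=b\ \text{ on }P,\qquad \|x\|_\infty\le C\|b\|_2/\sqrt p. \tag{2}$$
If $\alpha>1$, applying the lemma to $S^T$ also gives, for all $x$,
$$c\sqrt p\,\|x\|_2\le\|x^TS\|_2\le C\sqrt p\,\|x\|_2,\qquad \|x^TS\|_1\ge c_0\sqrt p\,\|x^TS\|_2. \tag{3}$$

## III. THE WINDOW-LENGTH THRESHOLD

Let $\rho=qM^2<1$ be the fraction of source power carried by the peak levels. Let $g$ be standard normal, with density $\phi$ and distribution function $\Phi$. Define $\nu>0$ and $\alpha^*>1$ by
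$$\nu=\rho\,\mathbb E(g+\nu)_+=\rho\,[\phi(\nu)+\nu\Phi(\nu)],\qquad \boxed{\alpha^*=\frac1{2q\,\Phi(\nu)}}. \tag{4}$$
The first equation has a unique solution because its right side is a contraction.

**Theorem 1:** In the setup of Section II-A, the following hold w.h.p.

(a) If $\alpha<\alpha^*$, no separator is a local minimizer of $f$ on the unitary group. For complex sources, the same is true of the cost that uses only real parts.

(b) If $\alpha>\alpha^*$, every separator $G_0$ is a sharp local minimizer of $f$. That is, for some $c_S>0$ depending on $S$ and all unitary $G$ sufficiently near $G_0$,
$$f(G)\ge f(G_0)+c_S\|G-G_0\|_F .$$

The proof is given in Appendix I. Part (a) applies to the criterion itself: below the threshold, even exact global minimization does not return a separator.

The geometry is as follows. W.h.p. the first source reaches its peak on every rail, so all separators have cost $M$ under either cost function. For skew $K\to0$,
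$$f(e^K)=M+\max_{\text{peaks}}\ \Sigma\circ(KS)+O(\|K\|_F^2). \tag{5}$$
For (a), it suffices to find a skew $K$ with $\Sigma\circ(KS)<0$ at every peak. The real-part cost is at most $f$, so it decreases too. For (b), by compactness, it suffices to show that $\Sigma\circ(KS)\le0$ forces $K=0$.

Both questions concern the real linear space
$$\mathcal L=\{KS:\ K\text{ skew}\}.$$
Conservation of energy is the relation $S\perp\mathcal L$. The constant (4) comes from the following approximate statement, proved in Appendix II. Here $\Xi$ is an array of the same shape as $S$, independent of it, with independent standard normal coordinates.

**Proposition 1:** In the setup of Section II-A:

(a) If $1<\alpha<\alpha^*$, the Frobenius distance between $\mathcal L$ and $\{Y:\Sigma\circ Y\le-1\text{ at all peaks}\}$ is $o(p)$ in probability.

(b) If $\alpha>\alpha^*$, then
$$\mathbb E\sup\{\langle\Xi,Z\rangle:\ Z\in\mathcal L,\ \Sigma\circ Z\le0,\ \|Z\|_F\le1\}=o(p).$$

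## IV. CONSEQUENCE FOR THE ADAPTIVE ALGORITHM

With the relaxation step and minimum-distance projection, the algorithm of [1] reads
$$\tilde G=G-\frac{f(G)-M}{\|D\|_F^2}\,D,\qquad G^+=\mathcal P_U(\tilde G).$$
Here $D$ is the subgradient supplied by a largest output, and $\mathcal P_U$ projects onto the unitary group.

**Corollary 1:** Under the assumptions of Theorem 1(b), w.h.p. every separator has a neighborhood from which this iteration converges to it linearly. The neighborhood and the rate may depend on $S$.

*Proof:* We use the usual argument for sharp minima [20]. Since $f$ is convex on the space of all matrices and $f(I)=M$,
$$\|\tilde G-I\|_F^2\le\|G-I\|_F^2-(f(G)-M)^2/\|D\|_F^2$$
for unitary $G$ near $I$. The subgradients are bounded, so Theorem 1(b) makes this a contraction by a fixed factor. The map $\mathcal P_U$ is smooth near $I$, and its derivative at $I$ is an orthogonal projection. It therefore increases the distance to $I$ by a factor of at most $1+o(1)$ as $\tilde G\to I$. ∎

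## V. EXAMPLES

For uniform $L$-PAM and $L^2$-QAM with even $L\ge4$,
$$q=\frac2L,\qquad \rho=\frac{6(L-1)}{L(L+1)}.$$
The table evaluates (4). It does not report simulations.

| Sources | $\rho$ | $\nu$ | Threshold $\alpha^*$ | Half-space prediction $1/q$ |
|---|---|---|---|---|
| 4-PAM, 16-QAM | 0.900 | 0.901 | 1.225 | 2 |
| 8-PAM, 64-QAM | 0.583 | 0.348 | 3.144 | 4 |
| 16-PAM, 256-QAM | 0.331 | 0.160 | 7.097 | 8 |
| 32-PAM, 1024-QAM | 0.176 | 0.077 | 15.07 | 16 |

Expanding (4) for large $L$ gives $\alpha^*=L/2-3/\pi+O(1/L)$.

The inner levels affect the threshold even though they are never active in (5). For example, take four equiprobable levels proportional to $\pm1,\pm b$. As $b$ increases from $0$ to $1$, the peak probability stays at $1/2$, while $\alpha^*$ increases from $1$ to about $1.64$.

## VI. CONCLUSION

Under the assumptions of Section II-A, the cost (1) needs asymptotically $\alpha^*p$ samples to have separators as local minimizers, and any larger proportion suffices. The constant depends only on the probability and the power share of the peak levels.

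We have not determined when separators become global minimizers, or the exact threshold for complex sources when only real parts are used. Theorem 1(a) is a lower bound for both.

## APPENDIX I
## PROOF OF THEOREM 1

### A. Below the Threshold

Adding columns only adds inequalities, so we may assume $1<\alpha<\alpha^*$. Fix $\delta_0\in(0,1/2)$ with $\alpha/(1-\delta_0)<\alpha^*$. For a constant $\delta\le\delta_0$ chosen in Step 4, put $T=\lfloor\delta p\rfloor$ and $p_0=p-T$. Let $S^{(n)}$ denote the first $n$ rows of $S$. The constants $c,C$ below do not depend on $\delta$.

We solve the inequalities approximately for $p_0$ sources and use the other $T$ sources to repair the errors.

*Step 1: Making the error small in every row.* By Proposition 1(a), w.h.p. there is a skew $K_0$ with
$$K_0S^{(p_0)}/\sqrt p=Y+E^0,\qquad \Sigma\circ Y\le-1\text{ at the peaks},\qquad \|E^0\|_F=o(p).$$
Since $q\alpha^*<1$, w.h.p. each row has at most $(1-\gamma)r(p_0-1)$ peaks, where $\gamma>0$ does not depend on $\delta$. The peak set of a row is independent of the other rows. Applying (2) to each row gives a matrix $\Delta$ with zero diagonal such that
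$$\Delta S^{(p_0)}/\sqrt p=-E^0\text{ at the peaks},\qquad \|\Delta_i\|_\infty\le C\|E^0_i\|_2/\sqrt p .$$
Every column of $\Delta$ therefore has norm $o(\sqrt p)$. With $K=K_0+\Delta-\Delta^H$ and $E=-\Delta^HS^{(p_0)}/\sqrt p$, we obtain
$$KS^{(p_0)}/\sqrt p=Y+E\text{ at the peaks},\qquad \max_i\|E_i\|_2=o(\sqrt p). \tag{6}$$
From now on $S^{(p_0)}$ is assumed to satisfy (6) and Lemma 1(i),(ii). Set $E_i=0$ for $i>p_0$.

*Step 2: Adding one source.* Suppose $K$ is $n\times n$. Reveal the next source row $s^T$, with peak set $P$, and replace $K$ by
$$\begin{bmatrix}K&x\\-x^H&0\end{bmatrix}.$$
The old rows of $KS/\sqrt p$ change by $xs^T/\sqrt p$, and the new row is $-x^HS^{(n)}/\sqrt p$. We take $x=u+v$ as follows.

Call $P$ *admissible* if (2) holds for $P$ and $A=S^{(p_0)}$. W.h.p. all $T$ peak sets are admissible. For $e\in P$, let $u^e$ solve (2) with $b$ the $e$th unit vector, padded with zeros to length $n$. Choose it as a function of $S^{(p_0)}$ and $P$ alone. Put
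$$u=2\sum_{e\in P}\sigma(s_e)u^e,$$
or $u=0$ if $P$ is not admissible. Given their magnitudes, the coordinates of $s$ have independent signs. Hence, conditionally on the past,
$$\mathbb E|u_i|^m\le C_m\ \text{ for every }m,\qquad |\mathbb E\,u_is_k|\le C/\sqrt p. \tag{7}$$

We choose $v$ in
$$\mathcal Q_P=\{v:\ \|v\|_\infty\le1,\ |(v^HS^{(n)})_e|\le\sqrt p\text{ for all }e\in P\}.$$
If $P$ is admissible, the new row multiplied by $\sigma(s)$ is then at most $-1$ on $P$.

*Step 3: The available control.* Let $\|z\|_P=\max_{v\in\mathcal Q_P}\langle v,z\rangle$. Suppose $\|S^{(n)}\|\le C\sqrt p$. We claim that every matrix $\Psi\in\mathbb F^{n\times\Omega}$ determined by the past satisfies
$$\mathbb E\|\Psi\bar s\|_P\ge c\sum_i\|\Psi_i\|_2. \tag{8}$$

Linear programming duality gives
$$\|z\|_P=\min_{\operatorname{supp}w\subseteq P}\ \|z-S^{(n)}w\|_1+\sqrt p\,\|w\|_1 .$$
Fix $z$ with $\|z\|_1=p$ and a small constant $\epsilon$. Suppose $\|z\|_{P_0}\le\epsilon p$ for some set $P_0$, with minimizer $w_0$. Then $\|S^{(n)}w_0\|_1\ge p/2$, so $\|w_0\|_2\ge c$.

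If also $\|z\|_P\le\epsilon p$, with minimizer $w$, then
$$\|S^{(n)}(w-w_0)\|_1\le2\epsilon p,\qquad\|w-w_0\|_1\le2\epsilon\sqrt p .$$
Lemma 1(ii), which $S^{(n)}$ inherits from $S^{(p_0)}$, gives $\|w-w_0\|_2\le C\epsilon$. For small $\epsilon$, the set $P$ must therefore carry at least three quarters of $\|w_0\|_2^2$. By Markov's inequality this has probability at most $4q/3\le2/3$. Whether or not $P_0$ exists, we conclude that $\mathbb E\|z\|_P\ge(\epsilon/3)\|z\|_1$.

Let $\varepsilon$ be the array of signs of the coordinates of $s$. It is independent of $P$. The contraction principle, the preceding bound and Khintchine's inequality give
$$\mathbb E\|\Psi\bar s\|_P\ge(\min|t|)\,\mathbb E\|\Psi\bar\varepsilon\|_P\ge c\,\mathbb E\|\Psi\bar\varepsilon\|_1\ge c\sum_i\|\Psi_i\|_2 .$$

*Step 4: A barrier.* Give row $i$ an accumulated error $N_i$, equal to zero initially or when the row is added. At each later step, increase it by
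$$x_is^T/\sqrt p+E_i/T .$$
By (6) and Step 2, all final inequalities are strict if all peak sets are admissible and $\|N_i\|_\infty<1$ for all $i$ at the end.

Let $\psi(z)=(1-z^2)^{-20}$ on $(-1,1)$, and let "av" denote the average over the $r\Omega$ coordinates of a row. Put
$$B_i=\operatorname{av}\psi(N_i),\qquad R_i=(\operatorname{av}\psi'(N_i)^2)^{1/2},\qquad W=\sum_{i=1}^pe^{\ell B_i},\qquad \ell=2\ln p .$$
Rows not yet added have $B_i=1$. Note that $|\psi'|\le C\psi^{1.05}$, $\psi''\le C\psi^{1.1}$ and $\psi\le C(1+|\psi'|)$. As long as $B_i\le3$, these bounds and Hölder's inequality give
$$1-\|N_i\|_\infty\ge cp^{-1/20},\qquad R_i\le Cp^{0.55},\qquad \operatorname{av}\psi(N_i)^{1.1}\le C(1+R_i)^{0.2}. \tag{9}$$

If $|x_i|\le p^{0.01}$, each coordinate moves by much less than its distance to $\pm1$. Taylor's formula then bounds the increase of $B_i$ by
$$D_i=\frac{\langle\psi'(N_i),\,x_is^T/\sqrt p+E_i/T\rangle}{r\Omega}+\frac Cp(1+|x_i|^2)(1+R_i)^{0.2}.$$
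By (6), (7), (9) and the Cauchy–Schwarz and Khintchine inequalities,
$$(\mathbb E|D_i|^m)^{1/m}\le C_m(1+R_i)/p\le C_mp^{-0.45}. \tag{10}$$

Choose $v\in\mathcal Q_P$ to minimize $\langle v,\Psi\bar s\rangle$, where $\Psi_i=e^{\ell B_i}\psi'(N_i)$. We bound the contribution of $v$ by (8), that of $u$ by (7) and (9), and that of $E$ by (6). Together with (10), this gives, for large $p$,
$$\begin{aligned}\sum_{i\le n}e^{\ell B_i}\,\mathbb E(D_i+\ell D_i^2)&\le\frac1p\sum_{i\le n}e^{\ell B_i}\big[-cR_i+C(1+R_i)^{0.2}+o(1)(1+R_i)\big]\\&\le C_1W/p,\end{aligned} \tag{11}$$
where $C_1$ does not depend on $\delta$.

Declare *failure* at a step if $P$ is not admissible, if $\|S^{(n+1)}\|>C\sqrt p$, or if some $|x_i|>p^{0.01}$ or $D_i>1/\ell$. By Lemma 1, (7) and (10), the total probability of failure is $o(1)$. On failure, stop and set $W=0$. If instead some $B_i$ exceeds $3$, stop and freeze $W$.

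We have $e^z\le1+z+z^2$ for $z\le1$, and the right side is positive for all $z$. Hence (11) shows that $\mathbb EW$ grows by a factor of at most $1+C_1\ell/p$ per step. Taking $\delta=\min(\delta_0,1/C_1)$ gives $\mathbb EW\le pe^{2\ell}$ at the end. The probability of stopping because some $B_i>3$ is therefore at most $pe^{-\ell}=1/p$. W.h.p. all $T$ steps are completed, which proves (a). ∎

### B. Above the Threshold

Define $V(Z)=\|(\Sigma\circ Z)_+\|_F$, and let $V_i$ be the same quantity for row $i$. Both are 1-Lipschitz. We show that w.h.p. $V(KS)>0$ for all skew $K$ with $\|K\|_F=1$. Since $\alpha>1$, (3) holds w.h.p.

*Step 1: Sparse rows.* Fix $i$ and a unit vector $x$ with $\operatorname{Re}x_i=0$. For a column $s$ of $S$, the variable $\operatorname{Re}(x^Ts)$ is independent of $\operatorname{Re}s_i$, and has unit variance and bounded fourth moment. By the Paley–Zygmund inequality,
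$$\Pr\{\sigma(\operatorname{Re}s_i)\operatorname{Re}(x^Ts)\ge1/2\}\ge c .$$
Thus $V_i(x^TS)\ge c\sqrt p$ except with probability $e^{-cp}$.

Such vectors $x$ with at most $\beta p$ nonzero entries have a net of small constant mesh and size $\exp(C\beta\ln(1/\beta)p)$. For a small constant $\beta$, a union bound and (3) show that w.h.p.
$$V_i(x^TS)\ge c\sqrt p\,\|x\|_2\quad\text{for all $i$ and all $\beta p$-sparse $x$ with }\operatorname{Re}x_i=0. \tag{12}$$

*Step 2: Matrices of low rank.* A row vector $z$ with $\|z\|_2\le1$ and $\|z\|_1\ge c_0\sqrt p/2$ has at least $cp$ coordinates of size at least $c/\sqrt p$. For such a fixed $z$, we therefore have $V_i(z)\ge2c_1$ except with probability $e^{-c_2p}$.

Call row $i$ *bad* for a subspace of $\mathbb F^\Omega$ if the subspace contains a unit vector $z$ with $\|z\|_1\ge c_0\sqrt p$ and $V_i(z)<c_1$. We claim that, for a small constant $\eta$, w.h.p. no subspace of dimension at most $m=\lfloor\eta p\rfloor$ has more than $\beta p$ bad rows.

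Take nets of small constant mesh in the spectral-norm unit ball of $\mathbb F^{m\times\Omega}$ and in the unit ball of $\mathbb F^m$. Their sizes are at most $e^{C\eta p^2}$ and $e^{C\eta p}$. Approximate an orthonormal basis of the subspace by a net matrix $A$. Each bad row $i$ then has a net vector $w$ with
$$\|w^TA\|_1\ge c_0\sqrt p/2,\qquad V_i(w^TA)<2c_1 .$$
For fixed $A$, these events are independent across $i$, and each has probability at most $e^{-c_2p/2}$ if $\eta$ is small. The claim thus fails with probability at most $e^{C\eta p^2}2^pe^{-c_2\beta p^2/2}$, which tends to zero for small $\eta$.

Now let $K$ be skew, with $\|K\|_F=1$ and rank at most $\eta p$. Let $H$ be the set of bad rows for the row space of $KS$, and let $\zeta$ be the Frobenius norm of the rows of $K$ outside $H$. By (3), $V(KS)\ge c\sqrt p\,\zeta$. Since $K$ is skew, it lies within $\sqrt2\,\zeta$ of its $H\times H$ block. Applying (12) to that block gives $V(KS)\ge\sqrt p\,(c-C\zeta)$. Together these yield $V(KS)\ge c\sqrt p$.

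Setting the small singular values of a skew matrix to zero leaves it skew. By the Lipschitz property, there is therefore a constant $\epsilon_1>0$ such that $V(KS)>0$ unless
$$K\text{ has at least }\eta p\text{ singular values exceeding }\epsilon_1/\sqrt p. \tag{13}$$

*Step 3: A fixed matrix satisfying* (13). Split the columns as $S=[S^0,S^1]$, where $S^0$ has limiting aspect ratio greater than $\alpha^*$ and $S^1$ has at least $\delta p$ columns, with $\delta>0$ constant. We claim that every fixed skew $K$ with $\|K\|_F=1$ and (13) satisfies
$$\Pr\{V(KS^1)\le c_3\sqrt p,\ \|S^1\|\le C\sqrt p\}\le e^{-c_4p^2}. \tag{14}$$

Partition the sources into $J$ groups, where $J$ is a large constant. Obtain $K'$ from $K$ by deleting the off-diagonal entries within groups. Averaging over random partitions gives one with $\|K-K'\|_F^2\le1/J$. The vector of singular values is 1-Lipschitz in the Frobenius norm. Hence, for large $J$, the matrix $K'$ has at least $\eta p/2$ singular values exceeding $\epsilon_1/(2\sqrt p)$.

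Let $z=K's$ for a column $s$ of $S^1$, and let $\gamma\le\eta/4$. After any $\gamma p$ rows of $K'$ are removed, at least $\eta p/4$ such singular values remain. By the Hanson–Wright inequality, the remaining part of $z$ has norm at least $c\epsilon_1\sqrt\eta$, except with probability $2e^{-c\eta p}$. Take a union bound over the removed rows, with $\gamma$ small and independent of $J$. Except with probability $e^{-cp}$, at least $\gamma p$ coordinates of $z$ have size at least $\gamma/\sqrt p$. Call these coordinates *large*.

Divide the coordinates into $rJ$ classes by group and rail. Since $\operatorname{Re}K'_{ii}=0$, the coordinates of $z$ in a class do not depend on the coordinates of $s$ in that class. Given all other coordinates of $s$, each large coordinate in the class agrees in sign with $\sigma(s)$ independently, with probability $q/2$. Apply Hoeffding's inequality in each class with deviation $q\gamma p/(4rJ)$ and sum over the classes. This gives
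$$\|(\sigma(s)\circ z)_+\|_2^2\ge q\gamma^3/4,$$
except with probability $e^{-c_Jp}$.

The columns are independent, so this holds for at least half of them, except with probability $e^{-c_4p^2}$. In that case $V(K'S^1)\ge(q\gamma^3\delta p/8)^{1/2}$. Replacing $K'$ by $K$ costs at most $C\sqrt{p/J}$, which proves (14) for large $J$.

*Step 4: The union bound.* Let $\mathcal K$ be the set of skew $K$ with $\|K\|_F=1$ that satisfy (13) and $V(KS^0)=0$. Apply Proposition 1(b) and (3) to $S^0$. By Markov's and Sudakov's inequalities, w.h.p. $\mathcal K$ contains a net of any fixed mesh with $e^{o(p^2)}$ elements.

This net is independent of $S^1$. By (14), w.h.p. all its elements have $V(KS^1)>c_3\sqrt p$. For a sufficiently small mesh, $V(KS^1)>0$ throughout $\mathcal K$. Together with Step 2, this proves (b). ∎

## APPENDIX II
## PROOF OF PROPOSITION 1

### A. Diagrams

For a sequence of random arrays $Z$ indexed by $p$, let $[\![Z]\!]^2$ be the upper limit of the expected mean square of its coordinates. Write $Z\simeq Z'$ if $[\![Z-Z']\!]=0$.

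Let $\omega_{ik}=(S_{ik},\Xi_{ik})$. Choose an orthonormal polynomial basis $h_0=1,h_1,\dots$ for the real functions of one such pair. Let it include the rails of $\Xi_{ik}$, and let $h_1,\dots,h_r$ be the rails of $S_{ik}$. We call $1,\dots,r$ the *source labels*.

A *diagram* $\beta$ is a simple bipartite graph on row and column vertices, with two distinct roots and a label $l\ge1$ on each edge. The other $n$ vertices are *internal*, and none of them is isolated. Define
$$Z_\beta(a,b)=p^{-n/2}\sum\prod_{\text{edges }ik}h_{l(ik)}(\omega_{ik}).$$
The sum runs over injective assignments of row indices to row vertices and column indices to column vertices, with the roots sent to $a$ and $b$. These entries have bounded second moments, since a nonzero term in the second moment must use every internal index twice.

A *link* is a diagram with nonadjacent roots whose internal vertices form a nonempty connected graph adjacent to both roots. A *glued diagram* consists of any number of links joined at their roots, with at most one edge between the roots. A *bundle* is a glued diagram other than the empty one, a single link, or a single source-labeled edge.

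Among $p\times\Omega$ arrays, let $\mathcal G$ and $\mathcal N$ be the closed spans, under $[\![\cdot]\!]$, of the links and of the bundles. A complex array belongs to such a space if its rails do.

**Lemma 2:** Normalized expected inner products converge on $\mathcal G+\mathcal N$, and $\mathcal G\perp\mathcal N$ in the limit. Let $U_1,\dots,U_m\in\mathcal G$ be real. Let $(g_1,\dots,g_m)$ be centered Gaussian with their limiting covariance, independent of $\omega$. For Lipschitz $F$ applied entrywise, the expected mean square of $F(U_1,\dots,U_m,\omega)$ tends to $\mathbb EF(g_1,\dots,g_m,\omega)^2$. If $F(g_1,\dots,g_m,\omega)$ is orthogonal to $1,h_1,\dots,h_r$ and all $g_i$, then this array lies in $\mathcal N$.

*Proof:* Expand a joint moment of the $(1,1)$ entries of glued diagrams. The root edges involve only $\omega_{11}$, which no link uses. In a nonzero term every internal index occurs at least twice. By the normalization, only terms in which each occurs exactly twice survive as $p\to\infty$.

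In such a term, two vertices with the same index have the same incident edges, with the same labels by orthonormality. By connectivity, the links are then paired by isomorphisms fixing the roots. Injectivity forbids pairs within one glued diagram.

This is Wick's formula. Thus nonisomorphic links converge jointly, in all moments, to independent centered Gaussians, independent of $\omega_{11}$. Moreover, a glued diagram is $\simeq$ the product of its root-edge function and the Hermite polynomials of its links, with degrees given by their multiplicities. This proves the lemma for polynomial $F$ and finite combinations of links.

In general, first approximate each $U_i$ by a finite combination of links, using the Lipschitz property of $F$. Then approximate $F$ by polynomials in the limiting $L^2$ space. Convergence of all moments transfers this approximation to the arrays. ∎

### B. Projection Onto $\mathcal L$

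Let $\alpha>1$ and $d=1/(2\alpha)$. Let $\Pi$ be the orthogonal projection onto $\mathcal L$.

**Lemma 3:** If $X\in\mathcal N$, then $\Pi X-dX\in\mathcal G$.

*Proof:* Let $A$ be the rail of $S$ with label $l$, or its transpose. Let $\beta$ be a bundle or transposed bundle, possibly extended at its roots by paths with source labels. We claim that
$$AZ_\beta/\sqrt p\simeq Z_{\beta^+}+\vartheta Z_{\beta^-}. \tag{15}$$
Here $\beta^+$ extends the left root by an edge labeled $l$. The second term is present only if the left path begins with an edge labeled $l$, and $\beta^-$ deletes that edge. The constant $\vartheta$ is $1$ if the summed index is a row index, and $\alpha$ otherwise.

To prove this, expand $\sum_mA_{am}Z_\beta(m,b)/\sqrt p$ with $a$ and $b$ distinct. The terms in which $a$ is not used inside $\beta$ give $Z_{\beta^+}$. In the other terms, expand the function on the edge $am$ in the basis $(h_l)$. This gives $p^{-1/2}$ times diagrams, which are negligible, unless $m$ loses all its edges. That happens only when its sole edge had label $l$, and the free sum over $m$ then gives $\vartheta Z_{\beta^-}$. It cannot happen at a root of the bundle, which has either two or more edges or a non-source edge. The same expansion shows that the $O(p)$ diagonal entries, if any, have bounded second moments and are negligible. This proves (15). Multiplication on the right is symmetric.

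Errors remain negligible under further multiplications, since $\|S\|\le C\sqrt p$ outside an event of exponentially small probability and all moments involved grow at most polynomially in $p$. Now multiply a bundle or its transpose on both sides by finitely many such factors, obtaining a $p\times\Omega$ array. By (15), the result is $\simeq$ a multiple of the bundle plus a combination of its proper extensions. These extensions are links, and the multiple does not depend on the bundle.

The normal equations give $\Pi X=KS$, where
$$K\hat S+\hat SK=(XS^H-SX^H)/p,\qquad\hat S=SS^H/p .$$
By (3), the spectrum of $\hat S$ lies in a fixed positive interval, except with exponentially small probability. On that event a truncated Neumann series approximates $\Pi$, to any fixed accuracy in operator norm, by a real linear combination $\Pi_0$ of maps
$$X\mapsto\hat S^m(XS^H-SX^H)\hat S^nS/p .$$
For finite combinations of bundles, we conclude that $\Pi_0X-D_0X\in\mathcal G$. Here $D_0$ is a real $r\times r$ matrix acting on the rails, independent of $X$.

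To identify $D_0$, take $X=\Xi\in\mathcal N$. By Lemma 2, $D_0$ is the limiting cross-covariance of the rails of $\Pi_0\Xi$ and $\Xi$. In the complex case it commutes with conjugation and with multiplication by $j$, since these preserve the law of $(S,\Xi)$. Hence it is the scalar $\lim\mathbb E\operatorname{tr}\Pi_0/(rp\Omega)$. As the accuracy increases, this tends to $\lim\dim\mathcal L/(rp\Omega)=d$. Finally, $\|\Pi\|\le1$ extends the conclusion to all of $\mathcal N$. ∎

By Lemmas 2 and 3 and the identity $\Pi^2=\Pi$, the map
$$\mathcal T=\frac{\Pi-d}{\sqrt{d(1-d)}}$$
is an isometry from $\mathcal N$ into $\mathcal G$. Directly from its definition,
$$X+\sqrt{\tfrac{1-d}{d}}\;\mathcal TX\in\mathcal L,\qquad X-\sqrt{\tfrac d{1-d}}\;\mathcal TX\in\mathcal L^\perp. \tag{16}$$

### C. An Approximate Fixed Point

Let $g,\xi$ be standard normal, with $g,\xi,t$ independent, and write $\sigma=\sigma(t)$. For $\kappa\ge0$, let $\nu_\kappa$ solve $\nu_\kappa=\rho\,\mathbb E(g+\nu_\kappa+\kappa)_+$. It is continuous in $\kappa$, and $\nu_0=\nu$. Define
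$$w=g+\nu_\kappa t/M,\qquad\lambda=\sigma\,(\sigma w+\kappa)_+,\qquad y=w-\lambda,\qquad a=q\,\Phi(\nu_\kappa+\kappa).$$
Then $\sigma y\le-\kappa$ whenever $\sigma\ne0$. The equation for $\nu_\kappa$ says that $\mathbb E\,ty=0$. The derivative $\partial_gy$ equals $0$ with probability $a$ and $1$ otherwise, so $\mathbb E\,gy=1-a$. Since $y\lambda=-\kappa|\lambda|$,
$$\mathbb Ey^2=\mathbb Eyw-\mathbb Ey\lambda=1-a+\kappa\,\mathbb E|\lambda| .$$

For $\tau\ge0$ with $(\kappa,\tau)\ne(0,0)$, put
$$F(g,t,\xi)=\frac{y-(1-a)g+\tau\xi}{v},\qquad v^2=a(1-a)+\kappa\,\mathbb E|\lambda|+\tau^2 . \tag{17}$$
This function is odd and Lipschitz. It has unit variance and is orthogonal to $1$, $t$ and $g$. Moreover,
$$\mathbb E(\partial_gF)^2=a(1-a)/v^2<1 .$$

Apply $F$ coordinatewise, and iterate
$$U_1=\mathcal T\Xi,\qquad U_{n+1}=\mathcal TF(U_n,S,\Xi).$$
In the complex case, this construction commutes with conjugating $(S,\Xi)$ and with multiplying it by $j$. The two rails of the iterates are therefore uncorrelated and have equal covariances. By induction, Lemmas 2 and 3 show that each $U_n$ lies in $\mathcal G$ and has unit variance.

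Let $\chi_n$ be the limiting correlation of $U_n$ and $U_{n+1}$. Then $\chi_1=\tau/v\in[0,1]$ and $\chi_{n+1}=\Gamma(\chi_n)$, where
$$\Gamma(\chi)=\mathbb E\,F(g,t,\xi)F(g',t,\xi)$$
and $g,g'$ are jointly normal with unit variances and correlation $\chi$. The Hermite expansion in $g$ shows that $\Gamma$ is a power series with nonnegative coefficients, with $\Gamma(1)=1$ and $\Gamma'(1)=\mathbb E(\partial_gF)^2<1$. Hence $\chi_n\to1$.

For every $\epsilon>0$, we thus have an array $U$ such that
$$X=F(U,S,\Xi)\quad\text{satisfies}\quad[\![U-\mathcal TX]\!]\le\epsilon. \tag{18}$$

### D. Choice of Parameters

At $\kappa=0$ we have $a=1/(2\alpha^*)$. So $a<d$ exactly when $\alpha<\alpha^*$.

*Part (a).* Take $\tau=0$. At $\kappa=0$,
$$\frac{v^2}{(1-a)^2}=\frac a{1-a}<\frac d{1-d},$$
and the left side tends to infinity with $\kappa$. Choose $\kappa>0$ with $v^2/(1-a)^2=d/(1-d)$.

The array $Y=y(U,S)=vX+(1-a)U$ satisfies $\Sigma\circ Y\le-\kappa$ at all peaks. By (16), $vX+(1-a)\mathcal TX\in\mathcal L$. Hence $[\![Y-\Pi Y]\!]\le\epsilon$. Dividing by $\kappa$ and letting $\epsilon\to0$ proves (a).

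*Part (b).* Take $\kappa=0$. Since $a>d$, we can choose $\tau>0$ with $v^2=a^2(1-d)/d$. Put $\Lambda=\lambda(U,S)$. By (17),
$$\tau\Xi-\Lambda=vX-aU-\nu S/M .$$
Both $S$ and $vX-a\mathcal TX$ lie in $\mathcal L^\perp$. Any $Z\in\mathcal L$ with $\Sigma\circ Z\le0$ has $\langle\Lambda,Z\rangle\le0$, and therefore
$$\tau\langle\Xi,Z\rangle\le a\,\|U-\mathcal TX\|_F\,\|Z\|_F .$$
Taking suprema and expectations, and letting $\epsilon\to0$ in (18), proves (b). ∎

## APPENDIX III
## PROOF OF LEMMA 1

We follow the method of [18], and include the argument to cover both fields. Part (i) is the standard norm bound for matrices with independent, bounded, centered entries [19], applied to each rail.

For a fixed unit vector $w$, the Paley–Zygmund and Hoeffding inequalities give $\|Aw\|_1\ge cp$, except with probability $e^{-cp}$. A net and (i) extend this to all $\beta p$-sparse unit vectors, for a small constant $\beta$. Any $w$ lies within $\|w\|_1/\sqrt{\beta p}$ of a $\beta p$-sparse vector in Euclidean norm. This proves (ii).

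For (iii), by (ii) we need only consider unit vectors with $\|w\|_1\ge c\sqrt p$. The entries of such a vector with modulus at most $p^{-1/4}$ have Euclidean norm at least $c$. By the central limit theorem, their contribution to $(Aw)_1$ is asymptotically an isotropic Gaussian on $\mathbb F$ with variance bounded below, uniformly in $w$. Conditioning on the other terms gives, for fixed $\epsilon>0$ and large $p$,
$$\mathbb E\,e^{-|(Aw)_1|/\epsilon}\le C\epsilon^r .$$
The rows of $A$ are independent, so
$$\Pr\{\|Aw\|_1\le\epsilon p\}\le e^p(C\epsilon^r)^m .$$
These vectors $w$, when supported on $P$, have a $c\epsilon$-net of size at most $(C/\epsilon)^{(1-\gamma)rm}$. The union bound is $C^p\epsilon^{\gamma rm}$, which is exponentially small for small $\epsilon$. Part (i) extends the estimate from the net to all such $w$. ∎
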